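# Earliest-Deadline Load Sharing for Multiple Robots under Input Limits and Octagonal Signal Temporal Logic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier function-based controllers share the load of a signal temporal logic task among robots, presuming that each robot can deliver its share. We ask when load sharing is as good as centralized planning if inputs are limited. We consider single integrators with a limit on each axis and unknown couplings that are weaker than these limits. Predicates must be reached by given deadlines and held thereafter. They are octagonal: each bounds one coordinate, or the sum or difference of two. We construct a time-invariant barrier function whose saturated load sharing law needs no clock, no plan, and no measurements beyond a robot's own predicates. For equal limits, this law attains a prescribed robustness, up to an arbitrarily small tolerance, from every initial state from which any controller can guarantee it. For unequal limits the law may be late, and we determine its exact worst-case lateness factor for every team. Without couplings, the factor is at most $2\sqrt\kappa-1$, where $\kappa$ is the ratio of the largest to the smallest limit. We also show that no controller knowing only the order of the deadlines extends the equal-limit guarantee to any other full-dimensional convex predicate set. Finally, for equal limits, all-to-all sensing, and a common clock, we cover octagonal tasks with arbitrary fixed time intervals.

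## I. Introduction

Teams of robots are often asked to assemble formations and reach regions by given times. Signal temporal logic (STL) [2] expresses such tasks, and its robust semantics [3] measure the margin with which they are met. Whether a deadline can be met depends on how fast the robots are. It also depends on chains of requirements: a robot may have to start moving at once because of a teammate that it cannot see. This suggests that using all of the available speed requires global planning.

Time-varying control barrier functions turn STL tasks into feedback laws [4]. Lindemann and Dimarogonas [1] combine the predicates of a task in a smooth minimum and divide the barrier condition among the robots by a load sharing function. They choose linear temporal profiles to make saturation less likely, but their guarantees assume unbounded inputs. Actuation limits have since been addressed by task sequencing [5] and receding horizon optimization [6], and barrier functions have been combined with a global planner in [7]. The closest decentralized result is [8], which treats bounded inputs with neighbor information on acyclic task graphs. Its guarantee is conditional on the feasibility of local programs, and individual tasks may be relaxed. To our knowledge, none of these works gives a local law that succeeds from every feasible initial state.

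Closer to our results are three facts from other areas. The signed gradient flow for consensus reaches agreement in minimum time [9]. On the integer lattice, max-norm steepest descent reaches a minimizer of an L-convex function along a shortest path [10], and this extends to sums of convex functions of $x_i\pm x_j$ [11]. Octagonal sets are exactly the full-dimensional polyhedra that are weakly externally hyperconvex in the max norm [12]. The special role of these sets for shortest paths is hence known. These works do not consider competing deadlines, unknown couplings, or unequal speeds.

In this paper, we ask for which tasks the load sharing law of [1], run at the input limits, can match a centralized planner. We consider single integrators with per-axis limits and make three contributions.

1. For tasks in which octagonal predicates are reached and then held, we encode the order of the deadlines in a time-invariant barrier function. The resulting law is local on arbitrary task graphs. For equal limits, it loses only an arbitrarily small amount of robustness against any controller (Corollary 1). With all-to-all sensing and a clock, the same holds for arbitrary fixed time intervals (Theorem 2).
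2. For unequal limits, which the robots need not disclose, we find the exact worst-case factor by which this law is late (Theorems 1 and 3).
3. We show that the predicate class cannot be enlarged. Any other affine form makes the factor at least exponential in the number of axes (Theorem 4). Any other full-dimensional convex predicate set defeats every controller that knows only the order of the deadlines (Theorem 5).

Section II formulates the problem. Section III presents the control laws, and Section IV gives the converse results. An example follows in Section V and conclusions in Section VI.

## II. Preliminaries and Problem Formulation

The sum and max norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\operatorname{dist}$ is the distance in the max norm. We call the coordinates of $\boldsymbol x\in\mathbb R^n$ *axes*. The *signed axes* are $\mathcal L:=\{\pm1,\dots,\pm n\}$, with $x_{-i}:=-x_i$. Inputs and couplings change sign in the same way, whereas limits and radii do not, e.g., $U_{-i}:=U_i$.

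### A. Signal Temporal Logic (STL)

A predicate $\mu_l$ is true when a continuous function $h_l:\mathbb R^n\to\mathbb R$ is nonnegative. We consider tasks and robust semantics of the form

$$
\phi:=\bigwedge_{l=1}^pG_{I_l}\mu_l,\qquad \rho^\phi(\boldsymbol x):=\min_l\inf_{t\in I_l}h_l(\boldsymbol x(t)),\tag{1}
$$

where $G$ is the always operator and each $I_l\subseteq[0,\infty)$ is a closed interval, possibly a single point. Eventually and until operators take this form once their instants of satisfaction are fixed, as is done in [1].

We call $\phi$ a *reach-and-hold task* if there are deadlines $0\le a_1<\dots<a_q$ such that $I_l=[a_{k(l)},\infty)$. The index $k(l)$ is the *rank* of $\mu_l$. For $K>0$, the task $\phi^K$ is obtained by multiplying all deadlines by $K$.

A predicate is *octagonal* if

$$
h_l(\boldsymbol x)=d_l-x_i-x_j\quad\text{for some }i,j\in\mathcal L,\ j\ne-i.\tag{2}
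$$

The case $j=i$ bounds a single axis. Conjunctions of such predicates express box-shaped goal regions, box-shaped formation constraints, and spacing constraints in a platoon. The set on which such a conjunction holds is an *octagon*.

### B. Coupled Multi-Robot Systems with Input Limits

Each axis belongs to one robot and obeys

$$
\dot x_i=u_i+c_i,\qquad|u_i|\le U_i,\qquad|c_i|\le C<U_i.\tag{3}
$$

The couplings $c_i$ are unknown measurable signals. The fully actuated agents of [1] take this form after a local feedback transformation, with $U_i$ limiting the commanded velocity. Let $V_i:=U_i-C$.

**Definition 1.** A *plan* from $\boldsymbol x^0$ is a Lipschitz signal $\boldsymbol y$ with $\boldsymbol y(0)=\boldsymbol x^0$ and $|\dot y_i|\le V_i$ for all $i$. The state $\boldsymbol x^0$ is *$r$-feasible* if some plan from $\boldsymbol x^0$ has $\rho^\phi(\boldsymbol y)\ge r$.

A *controller* is any causal map from coupling signals to admissible input signals. It may be centralized, have memory, and depend on $\boldsymbol x^0$. No controller does better than the plans.

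**Lemma 1.** If a controller ensures $\rho^\phi(\boldsymbol x)\ge r$ from $\boldsymbol x^0$ for all couplings, then $\boldsymbol x^0$ is $r$-feasible.

*Proof:* Fix $\delta>0$. Let $c_i(t):=0$ for $t<\delta$ and $c_i(t):=-(C/U_i)u_i(t-\delta)$ afterwards. By causality, this determines couplings and inputs on successive intervals of length $\delta$. The signal

$$
y_i(t):=x_i^0+(V_i/U_i)\int_0^tu_i(s)\,ds
$$

is a plan, and $\|\boldsymbol x(t)-\boldsymbol y(t)\|_\infty\le C\delta$. As $\delta\to0$, a subsequence of these plans converges locally uniformly to a plan by the Arzelà–Ascoli theorem. Since each $h_l$ is continuous, the limit has robustness at least $r$. ∎

### C. Load Sharing

Let $\mathfrak b$ be a barrier function and $\omega:=\partial\mathfrak b/\partial t+\alpha(\mathfrak b)$, where $\alpha$ is an extended class $\mathcal K$ function. Consider a robot with state $\boldsymbol x_m$ and dynamics (3). Where $\partial\mathfrak b/\partial\boldsymbol x\ne\boldsymbol0$, the decentralized condition of [1, Thm. 2] reads

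$$
\frac{\partial\mathfrak b}{\partial\boldsymbol x_m}\boldsymbol u_m\ge\lambda\Big\|\frac{\partial\mathfrak b}{\partial\boldsymbol x_m}\Big\|_1,\qquad\lambda:=C-\frac{\omega}{\|\partial\mathfrak b/\partial\boldsymbol x\|_1}.
$$

A solution of least max norm is $u_i=\max(\lambda,0)\operatorname{sgn}(\partial\mathfrak b/\partial x_i)$. For robots with one axis, this is exactly the law of [1]. The gain $\lambda$ depends on the whole team and may exceed the limits. Replacing it by the limits gives the *saturated load sharing law*

$$
u_i:=U_i\operatorname{sgn}\Big(\frac{\partial\mathfrak b}{\partial x_i}\Big).\tag{4}
$$

This law is bounded and measurable, so Filippov solutions exist for all times [13].

### D. Problem Formulation

**Problem 1.** Consider a reach-and-hold task $\phi$, a robustness $r$, and a tolerance $\chi>0$. Construct $\mathfrak b$ such that $u_i$ in (4) depends only on the predicates that involve axis $i$. Determine the least $K$, independent of $\phi$ and $\chi$, for which this construction ensures $\rho^{\phi^K}(\boldsymbol x)\ge r-\chi$ from every $r$-feasible state and for all couplings.

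## III. Barrier Function-based Control under Input Limits

Throughout this section, all predicates are octagonal. Let $v_l:=r-h_l$ be the *deficit* of $\mu_l$.

A first idea, borrowed from earliest-deadline-first scheduling [14], is that each axis should serve its violated predicate of lowest rank at full speed. This fails.

**Example 1.** Take three robots on a line with $U_i=1$, $C=0$, $r=0$, and $\boldsymbol x^0=(1,1,10)$. Require $x_2\le x_1$, $x_1\le0$, and $x_3\le x_2$ from times $0$, $1$, and $10$, respectively. Sending every robot to the origin satisfies the task. Under the rule above, $(\dot x_1,\dot x_2)$ equals $(1,-1)$ if $x_2>x_1$ and $(-1,1)$ if $x_2<x_1$. The two robots slide with zero velocity until robot 3 arrives at time $9$, and the second deadline is missed.

Robot 2 should inherit the urgency of robot 1, as in priority inheritance protocols [15]. We next show that a barrier function can achieve this without communication.

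### A. Barrier Function Construction

Define

$$
\theta_k:=\frac{q+1-k}{q}\chi,\qquad\beta:=\frac{\chi}{4nq},\qquad\eta:=\frac{\ln(2p)}{\beta},\tag{5}
$$

so that $\chi=\theta_1>\dots>\theta_{q+1}=0$. The *urgency* of $\mu_l$ is its deficit, capped according to its rank:

$$
w_l(\boldsymbol x):=\min\big(v_l(\boldsymbol x),\theta_{k(l)}\big).
$$

Our barrier function is

$$
\mathfrak b(\boldsymbol x):=-\frac1\eta\ln\sum_{l=1}^p\eta\int_{-\infty}^{v_l(\boldsymbol x)}\exp\big(\eta\min(s,\theta_{k(l)})\big)\,ds.\tag{6}
$$

Where no cap is exceeded, this is the smooth minimum of the functions $h_l-r$ used in [1]. Differentiating (6) turns (4) into

$$
u_i=U_i\operatorname{sgn}\Big(\sum_{l=1}^p\exp\big(\eta w_l(\boldsymbol x)\big)\frac{\partial h_l}{\partial x_i}\Big).\tag{7}
$$

Only predicates that involve axis $i$ appear in (7). The law uses neither the time, nor the values of the deadlines, nor $C$, nor the other limits.

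In Example 1, a deficit $v_1$ well between $\theta_3$ and $\theta_2$ now turns robot 2 around without turning robot 1. The analysis uses only the following property of (7). For $i\in\mathcal L$, let

$$
W_i(\boldsymbol x):=\max\{w_l(\boldsymbol x)\mid\partial h_l/\partial x_i<0\},
$$

with $\max\emptyset:=-\infty$. This is the most urgent request to decrease $x_i$.

**Definition 2.** A trajectory of (3) is *deadline-ordered* if, for almost all $t$ and all $i\in\mathcal L$,

$$
W_i>\max(W_{-i},0)+\beta\quad\Longrightarrow\quad u_i=-U_i.\tag{8}
$$

**Lemma 2.** Every Filippov solution of (3) under (7) is deadline-ordered.

*Proof:* The nonzero derivatives of (2) have magnitude $1$ or $2$. The negative terms of the sum in (7) therefore have total magnitude at least $e^{\eta W_i}$, and the positive terms total at most $2pe^{\eta W_{-i}}$. Under the premise of (8), the former is larger since $e^{\eta\beta}=2p$. The premise defines an open set, so the Filippov regularization leaves $u_i=-U_i$ unchanged there. ∎

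**Remark 1.** Discontinuity is not needed. With $W_i^+:=\max(W_i,0)$ and $\operatorname{sat}$ the projection onto $[-1,1]$, the Lipschitz law $u_i=-U_i\operatorname{sat}\big((W_i^+-W_{-i}^+)/\beta\big)$ also satisfies (8). Moreover, if $\eta$ is doubled, the proof of Lemma 2 tolerates an error of $\beta/4$ in each measured deficit. This covers asynchronous sampling with data no older than $\beta/(8\max_i(U_i+C))$.

### B. Collaborative Control Laws for Reach-and-Hold Tasks

Let

$$
\mathcal S_k:=\{\boldsymbol x\mid v_l(\boldsymbol x)\le0\text{ for all }l\text{ with }k(l)\le k\}.
$$

The next lemma is the main technical step. It assigns to each axis a radius that represents the distance still to be covered. The largest radii may shrink at the guaranteed speed, whatever the predicates of higher rank request.

**Lemma 3.** Let $\boldsymbol x$ be deadline-ordered on $[0,T]$, and let $\boldsymbol y\in\mathcal S_k$. Let $R_1,\dots,R_n:[0,T]\to[0,\infty)$ be Lipschitz with $R_i(0)\ge|x_i(0)-y_i|$. Assume that, for almost all $t$, each axis $i$ satisfies one of the following:

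- (a) $\dot R_i\ge U_i+C$;
- (b) $R_i=\max_jR_j$ and $\dot R_i\ge-V_i$.

Then $v_l(\boldsymbol x(t))\le\chi+2\max_jR_j(t)$ for all $t\in[0,T]$ and all $l$ with $k(l)\le k$.

*Proof:* See the appendix. ∎

Number the axes so that $U_1\ge\dots\ge U_n$, and define

$$
\Pi_j:=\prod_{i=1}^{j-1}\frac{2U_i}{U_i+U_{i+1}},\qquad K:=1+\frac{2U_n}{U_n-C}\,(\Pi_n-1).\tag{9}
$$

**Theorem 1.** Let $\phi$ be a reach-and-hold task with octagonal predicates. For all couplings, every deadline-ordered trajectory from an $r$-feasible state satisfies $\rho^{\phi^K}(\boldsymbol x)\ge r-\chi$. In particular, this holds for every Filippov solution under (7).

*Proof:* Fix $k$ and let $a:=a_k$. Evaluating a plan of robustness $r$ at time $a$ gives $\boldsymbol y\in\mathcal S_k$ with $|x_i(0)-y_i|\le V_ia$. Define

$$
L_i(t):=V_ia+(U_i+C)t,\qquad t_i:=(\Pi_i-1)a,\qquad t_{n+1}:=Ka.\tag{10}
$$

Then $0=t_1\le\dots\le t_{n+1}$ and $L_j(t_j)=a\big(U_j\Pi_j+C(\Pi_j-2)\big)$. Since $(U_j+U_{j+1})\Pi_{j+1}=2U_j\Pi_j$, we obtain

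$$
L_{j+1}(t_{j+1})-L_j(t_j)=-V_j(t_{j+1}-t_j),\qquad j<n.
$$

By (9), we also have $L_n(t_n)=V_n(t_{n+1}-t_n)$. Hence there is a continuous nonincreasing function $E$ with $E(t_j)=L_j(t_j)$, with slope $-V_j$ on $(t_j,t_{j+1})$, and with $E(t)=0$ for $t\ge Ka$.

Let $R_i:=L_i$ on $[0,t_i]$ and $R_i:=E$ afterwards. Then $R_i(0)=V_ia$. Also $R_i\le E$ at all times, because $L_i$ increases, $E$ does not, and they agree at $t_i$.

On $(t_j,t_{j+1})$, the axes $i>j$ satisfy (a). The axes $i\le j$ satisfy (b), since $R_i=E$ and $-V_j\ge-V_i$. After time $Ka$, all radii vanish and (b) holds. Lemma 3 thus gives $h_l(\boldsymbol x(t))\ge r-\chi$ for all predicates of rank $k$ and all $t\ge Ka_k$. ∎

**Corollary 1.** Let all limits be equal, and let $\phi$ be as in Theorem 1. If some controller ensures $\rho^\phi\ge r$ from $\boldsymbol x^0$ for all couplings, then (7) ensures $\rho^\phi\ge r-\chi$ from $\boldsymbol x^0$ for all couplings.

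*Proof:* Here $K=1$, so the claim follows from Lemma 1 and Theorem 1. ∎

**Remark 2.** Each factor in $\Pi_n$ is less than $2$ and, by the inequality of arithmetic and geometric means, at most $\sqrt{U_i/U_{i+1}}$. For $C=0$ and $\kappa:=U_1/U_n$, this gives

$$
K=2\Pi_n-1\le2\sqrt\kappa-1.
$$

The bound is approached by geometrically spaced limits as $n\to\infty$. With only two distinct limits, $K<3$ regardless of $\kappa$. Slowing all robots to the smallest limit can instead cost a factor of $\kappa$.

### C. Tasks with Arbitrary Time Intervals

We now consider (1) with bounded intervals and equal limits, and write $V:=V_i$. As in [1], the robots have a common clock and see each other's states. The idea is to summarize all future obligations in one octagon. We use the following standard consequence of octagon closure [16], with a proof for completeness.

**Lemma 4.** Let $\mathfrak C$ be a nonempty octagon and $d_{ij}:=\sup_{\boldsymbol y\in\mathfrak C}(y_i+y_j)$ for $i,j\in\mathcal L$. Then

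$$
2\operatorname{dist}(\boldsymbol x,\mathfrak C)=\max_{i,j\in\mathcal L}(x_i+x_j-d_{ij}).
$$

*Proof:* Denote the maximum by $2R$. Taking $j=-i$ shows $R\ge0$, and clearly $\operatorname{dist}(\boldsymbol x,\mathfrak C)\ge R$.

For $i\in\mathcal L$, let $z(i):=R+\min_j(d_{ij}-x_j)$. Then $|z(i)-x_i|\le R$. The inequality $d_{im}\le d_{ij}+d_{-j,m}$ gives $z(i)-z(-j)\le d_{ij}$. Hence $y_i:=(z(i)-z(-i))/2$ satisfies $|y_i-x_i|\le R$ and $y_i+y_j\le d_{ij}$ for all $i,j$. The latter inequalities imply $\boldsymbol y\in\mathfrak C$. ∎

Let $0=s_0<\dots<s_N$, with $N\ge1$, include all endpoints of the intervals. Let $\mathcal A_j$ be the set on which $v_l\le0$ for all $l$ with $s_j\in I_l$. Define $\mathfrak C_N:=\mathcal A_N$ and

$$
\mathfrak C_j:=\{\boldsymbol x\in\mathcal A_j\mid\operatorname{dist}(\boldsymbol x,\mathfrak C_{j+1})\le V(s_{j+1}-s_j)\}.
$$

By backward induction, every plan of robustness at least $r$ lies in $\mathfrak C_j$ at time $s_j$. We may hence assume that these sets are nonempty. By Lemma 4, they are octagons. Each is computed by $O(n^2)$ linear programs, independently of the initial state.

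On $[s_j,s_{j+1})$, apply (7) with tolerance $\chi/N$ and two ranks:

- Rank 1 consists of the predicates with $[s_j,s_{j+1}]\subseteq I_l$.
- Rank 2 consists of predicates with deficits $x_i+x_m-d_{im}$, one for each finite bound $d_{im}$ of $\mathfrak C_{j+1}$ with $m\ne-i$.

**Theorem 2.** Let all limits be equal, and let $\phi$ in (1) have octagonal predicates and bounded intervals. Under this switched law, every Filippov solution from an $r$-feasible state satisfies $\rho^\phi(\boldsymbol x)\ge r-\chi$ for all couplings.

*Proof:* Let $e_j:=\operatorname{dist}(\boldsymbol x(s_j),\mathfrak C_j)$, so that $e_0=0$. On $[s_j,s_{j+1}]$, we have $\mathfrak C_j\subseteq\mathcal S_1$ and $\mathfrak C_{j+1}=\mathcal S_2$.

Apply Lemma 3, started at $s_j$, with $k=2$ and all radii equal to $e_j+V(s_{j+1}-t)$. Together with Lemma 4, it gives $2e_{j+1}\le\chi/N+2e_j$. Hence $2e_j\le j\chi/N$, and the predicates required at $s_j$ have deficit at most $2e_j\le\chi$.

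Next apply Lemma 3 with $k=1$ and constant radii $e_j$. The predicates required on $(s_j,s_{j+1})$ have deficit at most $\chi/N+2e_j\le\chi$ there. ∎

## IV. Converse Results

In this section $r=0$.

### A. The Lateness Factor Is Exact

Fast robots can draw slow robots in the wrong direction. We show that this attains (9) for every team.

**Theorem 3.** Consider any limits $U_i>C$ and any $0<K'<K$. There are a reach-and-hold task with octagonal predicates, a $0$-feasible state, constant couplings, and $\delta>0$ with the following property. For all sufficiently small $\chi$, every deadline-ordered trajectory from this state has $\rho^{\phi^{K'}}(\boldsymbol x)\le-\delta$.

*Proof:* Repeated limits do not affect (9). We may therefore use one axis for each distinct limit, say $U_1>\dots>U_N$. Let the predicate of rank $k$ be

$$
h_k:=x_{k+1}-x_k\quad(k<N),\qquad h_N:=-2x_N.
$$

Choose $1\le a_1<\dots<a_N$ with $K'a_N<K$, and let $x_i^0:=V_i$. A plan reaches the origin at time $1$, so $\boldsymbol x^0$ is $0$-feasible.

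Set $c_i:=C$ for $i=1,\dots,N$, and take $L_i$ and $t_i$ from (10) with $a=1$. Then $x_i\le L_i$ and $\dot x_i\ge-V_i$ at all times. Let $\chi<U_k-U_{k+1}$ for all $k<N$, and define

$$
\sigma_1:=0,\qquad1+\sigma_{k+1}:=\frac{2U_k(1+\sigma_k)-\chi}{U_k+U_{k+1}}.\tag{11}
$$

This sequence is increasing. We claim that $x_k=L_k$ on $[0,\sigma_k]$, which is trivial for $k=1$. Assume it for some $k<N$. For $t\le\sigma_k$,

$$
v_k\ge L_k(t)-L_{k+1}(t)=(U_k-U_{k+1})(1+t)>\chi.
$$

For $\sigma_k\le t\le\sigma_{k+1}$,

$$
\begin{aligned}
v_k&\ge L_k(\sigma_k)-V_k(t-\sigma_k)-L_{k+1}(t)\\
&=2U_k(1+\sigma_k)-(U_k+U_{k+1})(1+t)\ge\chi.
\end{aligned}
$$

On $[0,\sigma_{k+1}]$, the request to increase $x_{k+1}$ thus has urgency $\theta_k$. The request to decrease it has urgency at most $\theta_{k+1}<\theta_k-\beta$. By (8), $\dot x_{k+1}=U_{k+1}+C$, which proves the claim.

Fix $t^*$ with $\max(t_N,K'a_N)<t^*<K$. As $\chi\to0$, we have $\sigma_N\to t_N$, and so

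$$
x_N(t^*)\ge L_N(\sigma_N)-V_N(t^*-\sigma_N)\longrightarrow V_N(K-t^*).
$$

The statement follows with $\delta:=V_N(K-t^*)$. ∎

### B. Other Predicates

Definition 2 applies unchanged to affine predicates. Lemma 2 does too, if $2p$ in (5) is replaced by $p$ times the ratio of the largest to the smallest nonzero coefficient magnitude.

Consider a linear form with nonzero coefficients $\nu_1,\dots,\nu_m$ that is not a multiple of an octagonal form. Thus $m\ge3$, or $m=2$ and $|\nu_1|\ne|\nu_2|$. In both cases,

$$
B:=\min_s|\nu_s|\quad\text{and}\quad A:=\|\boldsymbol\nu\|_1-B\quad\text{satisfy}\quad A>B>0.\tag{12}
$$

**Theorem 4.** Let $U_i=1$, $C=0$, and $n=(m-1)N$. Allow bounds on single axes and copies of this form on signed axes. For such tasks, the conclusion of Theorem 3 holds for every

$$
0<K'<2\Big(\frac{2A}{A+B}\Big)^{N-1}-1.
$$

*Proof:* Divide the axes into groups $\mathcal I_1,\dots,\mathcal I_N$ of size $m-1$, and start every axis at $1$. Let $A_1,\dots,A_{m-1}$ be the magnitudes that sum to $A$. For $k<N$ and each $j\in\mathcal I_{k+1}$, introduce the rank-$k$ predicate

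$$
h=Bx_j-\sum_{s=1}^{m-1}A_sx_{i_s},\qquad\{i_1,\dots,i_{m-1}\}=\mathcal I_k.
$$

Rank $N$ consists of $h=-2x_j$ for $j\in\mathcal I_N$. The origin is reachable at time $1$, so deadlines slightly above $1$ are feasible.

Let $\chi<A-B$, and define $\sigma_k$ by (11) with $(U_k,U_{k+1})$ replaced by $(A,B)$. Suppose all axes in $\mathcal I_k$ equal $1+t$ on $[0,\sigma_k]$. Each rank-$k$ deficit is then at least $(A-B)(1+t)$ up to $\sigma_k$, and at least $2A(1+\sigma_k)-(A+B)(1+t)$ afterwards. It is hence at least $\chi$ up to $\sigma_{k+1}$. As before, (8) forces all axes in $\mathcal I_{k+1}$ to equal $1+t$ on $[0,\sigma_{k+1}]$.

By induction, $x_j(t)\ge1+2\sigma_N-t$ for $j\in\mathcal I_N$ and $t\ge\sigma_N$. As $\chi\to0$, the number $1+2\sigma_N$ tends to the stated bound, and we conclude as in Theorem 3. ∎

The next obstruction applies to every controller that, like (7), is not told the values of the deadlines.

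**Theorem 5.** Let all limits be equal. Let $h_1$ be concave, and suppose that $\mathcal S:=\{h_1\ge0\}$ has nonempty interior and is not an octagon. Then there are a bound $\mu_2$ on one axis, a state $\boldsymbol x^0$, and two reach-and-hold tasks with $\mu_1$ of rank 1 and $\mu_2$ of rank 2 such that:

1. $\boldsymbol x^0$ is $0$-feasible for each task;
2. for some $\delta>0$, no single controller ensures robustness at least $-\delta$ for both tasks from $\boldsymbol x^0$ for all couplings.

*Proof:* A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [17, Thm. 18.8]. Hence $\mathcal S$ has such a point $\boldsymbol z$ whose outer normal $\boldsymbol\nu$ is not a multiple of an octagonal one. Reflect axes so that $\boldsymbol\nu\ge\boldsymbol0$. By (12), some $j$ has $0<2\nu_j<\|\boldsymbol\nu\|_1$.

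Let $\boldsymbol1$ be the vector of ones, and let $\boldsymbol g$ have entry $1$ in position $j$ and $-1$ elsewhere. Then $\boldsymbol\nu^T\boldsymbol g<0$, so $\boldsymbol\nu^T(\boldsymbol1+\gamma\boldsymbol g)<0$ for some $\gamma>1$. Since the normal is unique, every direction with negative inner product with $\boldsymbol\nu$ enters $\mathcal S$ from $\boldsymbol z$. For small $\epsilon>0$ and $\boldsymbol x^0:=\boldsymbol z+\epsilon\boldsymbol1$, we thus have

$$
\boldsymbol x^0+\epsilon\gamma\boldsymbol g\in\mathcal S,\qquad\boldsymbol z':=\boldsymbol x^0+2\epsilon\gamma\boldsymbol g\in\mathcal S.
$$

Let $\mu_2$ require $x_j\ge z_j'$, and measure time in units of $\epsilon/V$. The deadlines $(1,2\gamma+2)$ are met by moving to $\boldsymbol z$ and then straight to $\boldsymbol z'$. The deadlines $(\gamma,2\gamma)$ are met by moving straight to $\boldsymbol z'$. This proves the first claim.

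Every plan has $\boldsymbol y(1)\ge\boldsymbol z$ componentwise. If $\boldsymbol y(1)\in\mathcal S$, then $\boldsymbol\nu^T(\boldsymbol y(1)-\boldsymbol z)\le0$, which forces $y_j(1)=x_j^0-\epsilon$. Meeting $\mu_2$ at time $2\gamma$ forces $y_j(1)=x_j^0+\epsilon$. So no plan satisfies both tasks.

By the Arzelà–Ascoli theorem, $\boldsymbol x^0$ is then not $(-\delta)$-feasible for their conjunction for some $\delta>0$. Lemma 1 gives the second claim. ∎

Theorem 5 applies to the planar Euclidean distance predicates in the experiment of [1]. The results of Section III can be used for these after replacing each disc by its inscribed axis-parallel square.

## V. Example

We illustrate the guarantees by calculation. Consider three planar robots with $U_i=0.25$ and $C=0.05$, starting at $\boldsymbol p_1=(0,0)$, $\boldsymbol p_2=(-1,0)$, and $\boldsymbol p_3=(0,1.5)$. Collisions are not modeled. In order of their deadlines, the requirements are

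$$
\begin{aligned}
\|\boldsymbol p_2-\boldsymbol p_1-(0.8,0)\|_\infty&\le0.33,\\
\|\boldsymbol p_3-\boldsymbol p_1+(0,0.8)\|_\infty&\le0.33,\\
\|\boldsymbol p_1-(1.2,1.2)\|_\infty&\le0.33.
\end{aligned}
$$

Write them in the form (2), and take $r=0.06$ and $\chi=0.05$. By Lemma 4, the distances to $\mathcal S_1$, $\mathcal S_2$, and $\mathcal S_3$ are $0.765$, $1.015$, and $2.43$. Since $V=0.2$, no controller can guarantee robustness $0.06$ if any deadline is earlier than the corresponding entry of $(3.825,\,5.075,\,12.15)$.

The proof of Theorem 1 uses only these distances. Hence (7) guarantees robustness $0.01$ for all three of these deadlines at once. The last deadline is determined by robot 2, which knows nothing about the goal region.

## VI. Conclusion

For input-limited single integrators and octagonal reach-and-hold tasks, capping each deficit according to its deadline turns load sharing into a local scheduling rule. For equal limits, this rule matches any controller up to an arbitrarily small loss of robustness. For unequal limits, its exact worst-case lateness factor is (9).

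Several questions remain. We have not shown that (9) is optimal among local laws that violate (8). Theorem 2 needs all-to-all sensing, and it does not optimize the instants chosen for eventually and until operators. Finally, the gain in (5) grows like $nq\ln(2p)/\chi$, so small tolerances require precise sensing.

## Appendix: Proof of Lemma 3

We define a potential on chains of predicates, examine the ends of a worst chain, and show that the potential cannot become positive. The graph on signed axes is standard for octagons [16]. Potentials that grant an allowance per link are used in gradient clock synchronization [18]. Here the allowances decrease with the length of the chain, which breaks ties, and they lie between consecutive caps, which shields each rank from the later ones.

*Part 1 – The potential.* Form a directed multigraph on $\mathcal L$. Each predicate (2) of rank at most $k$ contributes the arcs $-j\to i$ and $-i\to j$, labeled $l$. This graph has three properties.

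- For an arc $i\to j$ with label $l$, the deficit $v_l$ equals $x_j-x_i$ plus a constant.
- Every predicate of rank at most $k$ with $\partial h_l/\partial x_j>0$ labels an arc that leaves $j$.
- If $i\to j$ is an arc, then $-j\to-i$ is an arc with the same label.

For $s=1,\dots,2n$, let $\tau_s:=\theta_k-2\beta(s-1)$. By (5),

$$
\theta_k=\tau_1>\dots>\tau_{2n}>\theta_{k+1}\ge0.\tag{13}
$$

For a walk $P=(i_0\to\dots\to i_m)$ with $0\le m\le2n$ and labels $l_1,\dots,l_m$, define

$$
\Phi_P(t):=\sum_{s=1}^m\big(v_{l_s}(\boldsymbol x(t))-\tau_s\big)-R_{i_0}(t)-R_{i_m}(t).
$$

Let $\Phi:=\max_P\Phi_P$. There are finitely many such walks, so $\Phi$ is Lipschitz. The deficits telescope and $\boldsymbol y\in\mathcal S_k$, which gives

$$
\sum_{s=1}^mv_{l_s}(\boldsymbol x)\le(x_{i_m}-y_{i_m})-(x_{i_0}-y_{i_0}).\tag{14}
$$

In particular, $\Phi(0)\le0$.

*Part 2 – The ends of a maximizing walk.* Consider a time with $\Phi>0$ at which $\boldsymbol x$, $\Phi$, and all radii are differentiable, (3) and (8) hold, and each axis satisfies (a) or (b). Let $P$ be a maximizing walk with last vertex $j:=i_m$. We show that

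$$
\dot x_j\le\dot R_j.\tag{15}
$$

In case (a), this follows from $|\dot x_j|\le U_j+C$. Consider case (b), so that $R_j$ is a largest radius.

Since $\Phi_P>0$ and the radii are nonnegative, $m\ge1$. Moreover, $P$ has no repeated vertex. Otherwise we could delete a closed subwalk. Its deficits have a nonpositive sum by (14), and at least one positive allowance would disappear, so $\Phi_P$ would increase. Hence $m\le2n-1$, and $P$ may be compared with walks that are one arc shorter or longer.

Deleting the last arc changes $\Phi_P$ by

$$
\tau_m-v_{l_m}+R_j-R_{i_{m-1}}.
$$

This change is nonpositive and $R_j\ge R_{i_{m-1}}$, so $v_{l_m}\ge\tau_m$. The cap of this predicate is at least $\theta_k\ge\tau_m$. Therefore $W_j\ge\tau_m$.

Appending an arc $j\to j'$ with label $l$ changes $\Phi_P$ by

$$
v_l-\tau_{m+1}+R_j-R_{j'}.
$$

In the same way, $v_l\le\tau_{m+1}$. This bounds every request of rank at most $k$ to increase $x_j$. Requests of higher rank have urgency at most $\theta_{k+1}$. By (13),

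$$
\max(W_{-j},0)\le\tau_{m+1}=\tau_m-2\beta\le W_j-2\beta.
$$

Now (8) gives $u_j=-U_j$. Hence $\dot x_j\le-V_j\le\dot R_j$, which is (15).

*Part 3 – Invariance.* The mirrored walk $(-i_m\to\dots\to-i_0)$ has the same value as $P$. It is also maximizing, so (15) holds for $-i_0$ as well. The nonnegative function $\Phi-\Phi_P$ vanishes at the time considered, so its derivative is zero there. Thus

$$
\dot\Phi=\dot\Phi_P=(\dot x_{i_m}-\dot R_{i_m})+(\dot x_{-i_0}-\dot R_{-i_0})\le0.
$$

This holds at almost every time at which $\Phi>0$. Since $\Phi(0)\le0$, it follows that $\Phi\le0$ on $[0,T]$. Applied to a single arc $i\to j$ with label $l$, this gives

$$
v_l\le\theta_k+R_i+R_j\le\chi+2\max_{j'}R_{j'}.\qquad∎
$$
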